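# On the Global Approximability of Stationary Dual Cardinality Optimization over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary duality replaces a composite cardinality term by a simple one and matches the local solutions of the two problems. We ask whether the dual is also easier to solve globally, and prove that it is for difference operators of graphs. For every graph and every separable convex piecewise linear-quadratic fidelity, we compute in polynomial time a list of dual stationary points with the following property. Every dual vector is matched by a member of the list whose convex objective is no larger and whose weighted cardinality is at most 500 times as large. There is no error in the convex objective and no conditioning assumption. For the primal problem, the same guarantee with any constant would give a constant-factor approximation for Uniform Sparsest Cut, even with least-squares fidelity. Consequences include constant-factor algorithms for sparse approximation with an incidence matrix and for partial point-to-point connection.

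## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with arbitrarily oriented edges, and let $(Dx)_{(u,v)}:=x_v-x_u$. We study the composite cardinality optimization problem

$$\min_{x\in\mathbb R^V}\ \Theta(x)+\Phi_\lambda(Dx),\qquad \Phi_\lambda(u):=\sum_{e\in E}\lambda_e\mathbb 1_{\{u_e\ne0\}},\tag{P}$$

where $\Theta$ is convex and $\lambda>0$. Zhang, Xiu and Qi [22, 23] associate with it a *stationary dual*. After the uncounted dual variables are minimized out, the dual reads

$$\min_{z\in\mathbb R^E}\ \Xi(z)+\Psi_\mu(z),\qquad \Xi(z):=\Theta^*(-D^\top z),\quad \Psi_\mu(z):=\sum_{e\in E}\mu_e\mathbb 1_{\{z_e\ne0\}},\tag{D}$$

with weights $\mu>0$. They prove that local solutions of (P) and (D) correspond, and they propose (D) as the easier problem because its counting term is separable. We examine this proposal for global solutions. Each problem trades a convex function against a count, so we compare the entire trade-offs.

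**Definition.** A finite list $\mathcal Z$ is a *$C$-cover* of (D) if for every $z^*\in\mathbb R^E$ there is $z\in\mathcal Z$ with

$$\Xi(z)\le\Xi(z^*)\qquad\text{and}\qquad\Psi_\mu(z)\le C\,\Psi_\mu(z^*).$$

A $C$-cover of (P) is defined in the same way from $\Theta$ and $\Phi_\lambda(D\,\cdot)$.

This is a one-exact approximate Pareto set in the sense of [15]. A single cover serves the penalized problem, the problem with a cardinality budget, and the problem with a bound on the convex part.

### 1.1 Examples

**(E1) Edge denoising** [10]. For $\Theta(x)=\frac12\|x-\beta\|^2$ we have $\Xi(z)=\frac12\|\beta-D^\top z\|^2-\frac12\|\beta\|^2$. A $C$-cover of (D) gives a $C$-approximation for the sparse approximation problem

$$\min_z\ \Psi_\mu(z)\quad\text{s.t.}\quad\|\beta-D^\top z\|\le\varepsilon.\tag{1}$$

Our results also allow $\ell_1$, Huber and quantile losses, and box constraints.

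**(E2) Partial point-to-point connection.** Each vertex has a supply $s_v\ge0$ and a demand $d_v\ge0$. An edge $e$ can be bought at cost $\mu_e$ and then carries unlimited flow. The task is to ship at least $\tau$ units at least cost. Take

$$\Theta(x)=\sum_v\big(s_vx_v+d_v(1-x_v)\big)\quad\text{on }[0,1]^V .$$

By Lemma 1 below, the task is to minimize $\Psi_\mu(z)$ subject to $\Xi(z)\le-\tau$. When $\tau$ is the total demand, this is Generalized Point-to-Point Connection (GP2P), which contains Steiner Forest and $k$-MST [13].

### 1.2 Research questions and literature review

The first question is the **global approximability of the dual**. The algorithms of [22, 24] converge to local solutions. General guarantees for sparse optimization depend on conditioning [2, 16, 20], and for arbitrary matrices no constant factor is possible unless P = NP [1]. These guarantees say little about $D$. Its restricted condition number at sparsity $s$ is infinite if $G$ has a cycle of length at most $s$, and is at least of order $s^2$ if $G$ has a path with $s$ edges. Exact algorithms are known for penalized quadratic problems whose Hessian is supported on a tree [4].

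The closest result is the $(8+\varepsilon)$-approximation of Zhao and Xiao for GP2P [25], which improved on logarithmic ratios [11, 13, 17]. We use it as a subroutine. Applied directly, it loses a constant factor in $\Xi-\min\Xi$ as well as in the count. That loss can make the guarantee empty: if the best sparse vector removes less than half of the residual, then $z=0$ is already within a factor of two.

An exact bound on $\Xi$ couples all components of the solution, and such coupling can change a problem substantially. Steiner Forest has a constant ratio, whereas the recent ratio for its partial version, Steiner $k$-Forest, is $n^{0.3+\varepsilon}$ [6]. We know of no earlier constant factor for (1) or for (E2).

The second question is **whether the primal is harder**. For the penalized objective of (E1), expansion moves lose only a factor of two in the count, up to discretization [5, 10]. This leaves open whether (P) has computable covers.

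### 1.3 Main contributions

(i) **On the dual problem.** A 500-cover of (D) can be computed in polynomial time for every graph and every fidelity satisfying Assumption 1 below (Theorem 10). We have not optimized the constant.

(ii) **On applications.** Problems (1) and (E2) have constant-factor approximations (Corollary 11). For $\Theta(x)=\frac12\|Ax-a\|^2$, the factor is $O(\kappa\log 2\kappa)$, where $\kappa$ is the condition number of $A^\top A$. This factor does not depend on the graph (Theorem 12).

(iii) **On the primal problem.** Computing a $C$-cover of (P) in (E1), for any constant $C$, would give a constant-factor approximation for Uniform Sparsest Cut (Theorem 13). The latter task is NP-hard by the recent preprint [18].

Two earlier ideas enter the algorithm. Alternating approximate enlargement and pruning of a support is the head–tail scheme of Hegde, Indyk and Schmidt [14]. Our choice of what to prune is a variant of prize-collecting clustering [3], which rests on [12].

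### 1.4 Organization

Section 2 turns (D) into a problem about edge sets. Section 3 gives the algorithm and its applications. Section 4 treats the primal problem, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

All data are rational and encoded in binary. Parallel edges are allowed.

For $F\subseteq E$, put $\mu(F):=\sum_{e\in F}\mu_e$. The *components of $F$* are the vertex sets of the connected components of $(V,F)$, including isolated vertices. They are the nodes of the contracted graph $G/F$. We write $F[U]$ for the edges of $F$ with both ends in $U$, and $\delta(U)$ for the edges of $G$ with exactly one end in $U$. Finally, $t_+:=\max\{t,0\}$.

**Assumption 1.** $\Theta(x)=\sum_vf_v(x_v)$, where each $f_v:\mathbb R\to(-\infty,\infty]$ is lower semicontinuous, convex, piecewise linear-quadratic and bounded below. The pieces are given explicitly, and the domains of the $f_v$ have a common point.

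### 2.2 The value of a support

For $C\subseteq V$, let $f_C:=\sum_{v\in C}f_v$ and $m(C):=\min_tf_C(t)$. Define

$$\nu(F):=\min\{\Theta(x):(Dx)_F=0\}=\sum_{C\text{ component of }F}m(C).$$

For disjoint sets $C$ and $C'$,

$$m(C\cup C')\ge m(C)+m(C').\tag{2}$$

Hence $\nu$ is nondecreasing.

**Lemma 1.** *For every $F\subseteq E$,*

$$\min\{\Xi(z):\operatorname{supp}z\subseteq F\}=-\nu(F).$$

*One can compute in polynomial time a minimizer $z$ and a point $x$ with $(Dx)_F=0$ and $-D^\top z\in\partial\Theta(x)$.*

**Proof.** If $\operatorname{supp}z\subseteq F$ and $(Dx)_F=0$, then $\langle z,Dx\rangle=0$. Fenchel's inequality gives $\Xi(z)\ge-\Theta(x)$.

On each component $C$, let $x$ equal a minimizer $t_C$ of $f_C$. Each $f_v$ is a finite convex function plus the indicator of a closed interval. The sum rule therefore gives $q_v\in\partial f_v(t_C)$ with $\sum_{v\in C}q_v=0$. Solve $-D^\top z=q$ on a spanning forest of $F$. Fenchel's inequality is then an equality. ∎

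These $x$ and $z$ are stationary points of (P) and (D), and hence local minimizers [23, Section 4]. Our task is to make $\nu(F)$ large while keeping $\mu(F)$ small.

### 2.3 Reduction to a grid

A *grid instance* consists of convex functions $f_v:\{0,\dots,N\}\to\mathbb Z$ that can be evaluated in polynomial time, where $N\ge1$ has polynomially many bits. The functions $m$ and $\nu$ are defined as before.

**Lemma 2.** *Under Assumption 1, one can construct a grid instance whose value function $\tilde\nu$ satisfies*

$$\tilde\nu(F)\ge\tilde\nu(F')\ \Longrightarrow\ \nu(F)\ge\nu(F').$$

**Proof.** Each $f_C$ has a rational minimizer of polynomial size, namely a breakpoint, the vertex of a parabola, or $0$. So all values of $\nu$ have polynomial size. We can therefore compute $\eta>0$ such that distinct values of $\nu$ differ by at least $\eta$, and $M\ge1$ such that $J=[-M,M]$ contains a minimizer of every $f_C$.

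Let $L\ge1$ bound the absolute slopes of all pieces on $J$. Extend each $f_v$ from $J\cap\operatorname{dom}f_v$ to $J$, with slope $-nL$ on the left and $nL$ on the right. The extension is convex. Outside $\bigcap_{v\in C}\operatorname{dom}f_v$, the extended $f_C$ decreases toward that interval. Hence $m(C)$ is unchanged.

Now restrict the functions to $N+1$ equally spaced points of $J$, where $N>2Mn^2L/\eta$. Each value of $\nu$ increases by less than $\eta$, which gives the implication. Multiplying by a common denominator makes all values integral. ∎

For a convex function $\psi$ on the grid, define

$$\psi^\uparrow(t):=\psi(t)-\min_{s\le t}\psi(s),\qquad\psi^\downarrow(t):=\psi(t)-\min_{s\ge t}\psi(s).$$

Both functions are convex and nonnegative, and both can be evaluated by bisection. The first is nondecreasing with $\psi^\uparrow(0)=0$. The second is nonincreasing with $\psi^\downarrow(N)=0$. Moreover,

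$$\psi-\min\psi=\psi^\uparrow+\psi^\downarrow.\tag{3}$$

### 2.4 Two subroutines

In GP2P, a graph has nonnegative edge costs and integer vertex charges. One seeks a cheapest edge set all of whose components have nonnegative total charge.

In rooted Quota Tree, the vertices have nonnegative integer profits. One seeks a cheapest tree that contains the root and has at least a prescribed total profit.

**Theorem 3.** *For every fixed $\varepsilon>0$, the following hold with binary-encoded data.*

*(i) [25, Theorem 2] GP2P has a polynomial-time $(8+\varepsilon)$-approximation.*

*(ii) [11, Theorem 10] Rooted Quota Tree has a polynomial-time $(2+\varepsilon)$-approximation.*

We use the ratios $9$ and $5/2$. Rational charges are handled by clearing denominators. All our reductions are deterministic.

## 3 Approximation of the Dual Problem

Up to and including Proposition 9, we work with a grid instance, positive integer weights $\mu_e$, and the budget $k:=101n$. Scaling removes these restrictions in Theorem 10.

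Suppose that an unknown set $F^*$ has $\mu(F^*)\le k$ and $\nu(F^*)\ge\tau$. Adding edges greedily shrinks the gap $\tau-\nu(F)$ by a constant factor for every $O(k)$ units of cost. Closing the gap in this way may take many rounds.

When $F$ becomes expensive, we distinguish two cases. If $F$ and $F^*$ together, with a few connecting edges, overshoot $\tau$ by more than the current gap, then a further cost of $O(k)$ closes the gap. Otherwise, some part of $F$ can be rebuilt more cheaply with little loss of value.

### 3.1 Adding edges

**Lemma 4.** *There is a polynomial-time procedure $\mathrm{Add}(F,\gamma)$, for $F\subseteq E$ and $\gamma>0$, that either fails or returns $Q\subseteq E\setminus F$ with*

$$1\le\mu(Q)\le5k,\qquad\nu(F\cup Q)-\nu(F)\ge\frac{\gamma\,\mu(Q)}{10k}.\tag{4}$$

*It does not fail if some $F^*$ satisfies $\mu(F^*)\le k$ and $\nu(F\cup F^*)-\nu(F)\ge\gamma$.*

**Proof.** Let $K$ range over the components of $F$. By averaging, some component $W$ of $F\cup F^*$ has $c:=\mu(F^*[W])\in\{1,\dots,k\}$ and

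$$m(W)-\sum_{K\subseteq W}m(K)\ge\frac{c\gamma}{k}.$$

Put $y:=c\gamma/(2k)$. By (3),

$$\sum_{K\subseteq W}f_K^\uparrow(t)+\sum_{K\subseteq W}f_K^\downarrow(t)\ge2y\qquad\text{for all }t.\tag{5}$$

The procedure tries every value of $c$ and every root in $G/F$, and returns any resulting set that satisfies (4). Consider the correct $c$ and a root inside $W$.

Call $t$ *good* if the Quota Tree algorithm on $G/F$, with profits $f_K^\uparrow(t)$ and quota $y$, returns a tree of cost at most $5c/2$. The nodes inside $W$ are connected at cost at most $c$. So $t$ is good whenever the first sum in (5) is at least $y$. In particular, $N$ is good. The point $0$ is not good, because all its profits vanish. Bisection finds a good $t$ such that $t-1$ is not good.

By (5), $\sum_{K\subseteq W}f_K^\downarrow(t-1)\ge y$. A second call, with profits $f_K^\downarrow(t-1)$, thus returns another tree of cost at most $5c/2$. Let $Q$ be the union of the two trees. They share the root, and $\mu(Q)\le5c$.

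Sum (3) over the nodes that $Q$ joins. At every $s\ge t$, the increasing parts contribute at least $y$. At every $s\le t-1$, the decreasing parts do. Therefore $\nu(F\cup Q)-\nu(F)\ge y>0$, which gives (4). ∎

### 3.2 Replacing edges

We first express a one-sided loss through GP2P. Consider a graph with edge costs $\mu$ whose nodes $X$ carry convex grid functions $\psi_X$. Fix $t<N$. For an edge set $R$, define

$$\ell(R):=\sum_{C\text{ component of }R}\psi_C^\downarrow(t),\qquad\psi_C:=\sum_{X\in C}\psi_X.$$

Let $n(R)$ be the number of nodes in components that contribute a positive term.

**Lemma 5.** *Given $w>0$, one can compute in polynomial time a set $R$ such that*

$$\mu(R)+w\ell(R)\le9\big(\mu(R^*)+w\ell(R^*)+n(R^*)\big)$$

*for every $R^*$ with $w\ell(R^*)\le20k$.*

**Proof.** For $b\ge0$, let

$$\sigma_X(b):=\min_{t<s\le N}\frac{b/w+\psi_X(s)-\psi_X(t)}{s-t}.$$

This function is concave and increasing in $b$. By convexity of $\psi_X$, once the quotient stops decreasing in $s$, it never decreases again. So $\sigma_X(b)$ can be computed by bisection.

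We claim that every set $C$ of nodes satisfies

$$w\,\psi_C^\downarrow(t)=\min\Big\{\sum_{X\in C}b_X:\ b\ge0,\ \sum_{X\in C}\sigma_X(b_X)\ge0\Big\}.\tag{6}$$

If $b$ is feasible, then $\sum_Xb_X/w+\psi_C(s)-\psi_C(t)\ge0$ for all $s\ge t$. This proves "$\le$".

Conversely, let $s^*$ minimize $\psi_C$ on $\{t,\dots,N\}$. The linear interpolants of the $\psi_X$, with domain $[t,N]$, have subgradients $q_X$ at $s^*$ that sum to zero. Set

$$b_X:=w\big(\psi_X(t)-\psi_X(s^*)-q_X(t-s^*)\big)\ge0.$$

These numbers sum to $w\psi_C^\downarrow(t)$. The subgradient inequality gives $\sigma_X(b_X)\ge q_X$, so $b$ is feasible. This proves (6).

Now form a GP2P instance. Give node $X$ the charge $\sigma_X(0)$, and attach $20k$ new leaves to it by edges of cost $1$. The $j$th leaf has charge $\sigma_X(j)-\sigma_X(j-1)\ge0$. Apply Theorem 3(i), and let $R$ consist of the original edges in the output. If the instance is infeasible, take $R=\emptyset$.

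Given $R^*$, choose optimal numbers $b_X$ in (6) for each of its components. Each is at most $20k$. Adding the first $\lceil b_X\rceil$ leaves of every node to $R^*$ gives a feasible solution of cost at most $\mu(R^*)+w\ell(R^*)+n(R^*)$.

Suppose the output uses $j_X$ leaves of $X$. By concavity, $X$ and these leaves have total charge at most $\sigma_X(j_X)$. Then (6) gives $w\ell(R)\le\sum_Xj_X$. Thus $\mu(R)+w\ell(R)$ is at most the cost of the output. ∎

The next lemma deletes the edges of $F$ inside a set $U$ and reconnects the graph. The other components of $F$ may take part in the reconnection, but they incur no loss when left alone.

**Lemma 6.** *Given $F$, a nonempty union $U$ of its components, and $w>0$, one can compute in polynomial time a set $F_U$ with the following property. For any $F^*\subseteq E$, let $W$ be the union of the components of $F\cup F^*$ that meet $U$, and let*

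$$\Delta:=m(W)-\sum_{C\subseteq W,\ C\text{ component of }F^*}m(C)\ \ge0.$$

*If $w\Delta\le20k$, then*

$$\mu(F_U)+w\big(\nu(F)-\nu(F_U)\big)_+\le\mu(F)-\mu(F[U])+18\big(\mu(F^*[W])+w\Delta+|W|\big).\tag{7}$$

**Proof.** Let $F_0:=F\setminus F[U]$. The nodes $X$ of $G/F_0$ are the single vertices of $U$ and the components of $F$ outside $U$. For a grid point $t$, define

$$(\psi_X^+,\psi_X^-,r_X):=\begin{cases}(f_X,\ f_X,\ f_X(t)),&X\subseteq U,\\ (f_X^\uparrow,\ f_X^\downarrow,\ m(X)),&X\cap U=\emptyset.\end{cases}$$

By (3),

$$f_X(s)-f_X(t)\ \le\ \psi_X^\pm(s)-\psi_X^\pm(t)\ \le\ f_X(s)-r_X,\tag{8}$$

with the sign $+$ for $s\ge t$ and the sign $-$ for $s\le t$.

For an edge set $R$, let $C$ range over the components of $F_0\cup R$. Write $\psi_C^\pm:=\sum_{X\subseteq C}\psi_X^\pm$ and

$$\ell_t^+(R):=\sum_C(\psi_C^+)^\downarrow(t),\qquad\ell_t^-(R):=\sum_C(\psi_C^-)^\uparrow(t).$$

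The functions $\psi_X^\pm$ do not depend on $t$. Hence $\ell_t^+$ is nonincreasing in $t$ and $\ell_t^-$ is nondecreasing in $t$. The maps $\psi\mapsto\psi^\uparrow(t)$ and $\psi\mapsto\psi^\downarrow(t)$ are subadditive, so neither loss increases when edges are added to $R$.

*Step 1: the losses bound the drop in value.* Apply the right inequality of (8) at a minimizer $s$ of $f_C$, and sum over $X\subseteq C$. This gives

$$\sum_{X\subseteq C}r_X-m(C)\le(\psi_C^+)^\downarrow(t)+(\psi_C^-)^\uparrow(t).$$

Since $\sum_Xr_X\ge\nu(F)$, we obtain

$$\nu(F)-\nu(F_0\cup R)\le\ell_t^+(R)+\ell_t^-(R)\qquad\text{for all }t\text{ and }R.$$

*Step 2: both losses are small at one point.* Let $R^*:=F^*[W]$, and let $t^*$ minimize $f_W$. A component of $F_0\cup R^*$ outside $W$ is a single node disjoint from $U$. Its $\psi^+$ is nondecreasing and its $\psi^-$ is nonincreasing, so it contributes zero to both losses at every $t$.

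For a component $C\subseteq W$, the left inequality of (8) bounds each of its two contributions at $t^*$ by $f_C(t^*)-m(C)$. These components are unions of components of $F^*$. Summing and using (2) gives

$$\ell_{t^*}^+(R^*)\le\Delta,\qquad\ell_{t^*}^-(R^*)\le\Delta.$$

*Step 3: searching without knowing $t^*$.* For a given $t$, apply Lemma 5 to $\ell_t^+$, and to $\ell_t^-$ with the grid reversed. Call the outputs $R_t^+$ and $R_t^-$, and set $R_N^+=R_0^-=\emptyset$. Let

$$a^\pm(t):=\mu(R_t^\pm)+w\,\ell_t^\pm(R_t^\pm),\qquad B:=9\big(\mu(F^*[W])+w\Delta+|W|\big).$$

By Step 2 and monotonicity in $t$, we have $a^+(t)\le B$ for $t\ge t^*$ and $a^-(t)\le B$ for $t\le t^*$.

Since $a^-(0)=a^+(N)=0$, bisection finds $t$ with

$$a^+(t)\ge a^-(t),\qquad a^+(t+1)\le a^-(t+1).$$

This search does not require $a^\pm$ to be monotone. If $t^*\le t$, both values at $t$ are at most $B$. Otherwise, both values at $t+1$ are at most $B$.

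Choose $t'\in\{t,t+1\}$ with the smaller value of $a^++a^-$, and put $F_U:=F_0\cup R_{t'}^+\cup R_{t'}^-$. By Step 1, the left side of (7) is at most

$$\mu(F_0)+a^+(t')+a^-(t')\le\mu(F_0)+2B.\qquad∎$$

### 3.3 Choosing what to replace

To sum (7) over several sets $U$, we need their sets $W$ to be disjoint. The following form of prize-collecting clustering [3] provides this.

**Lemma 7.** *Given $F$, one can compute in polynomial time a set $T\subseteq E$ and a family $\mathcal U$ of nonempty unions of components of $F$ such that the following hold.*

*(i) $\mu(T)\le\mu(F)/10$, and each $U\in\mathcal U$ lies in one component of $F\cup T$.*

*(ii) For every $F^*\subseteq E$, there are $U_1,\dots,U_p\in\mathcal U$ such that no component of $F\cup F^*$ meets two of them, and*

$$\sum_i\mu(F[U_i])\ge\mu(F)-20\,\mu(F^*).$$

**Proof.** Start with the components $K$ of $F$ as clusters, and give $K$ an amount $\mu(F[K])/20$ of fuel. A cluster is *active* while it has fuel, and it then burns fuel at unit rate. Let $y_S$ be the amount burnt by the cluster $S$.

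When an edge $e$ between two current clusters satisfies $\sum_{S:e\in\delta(S)}y_S=\mu_e$, add it to a set $T_0$, merge the two clusters, and pool their remaining fuel. Simultaneous events are processed one at a time. Stop when all fuel is burnt.

The clusters form a laminar family, and $T_0$ is a forest in $G/F$. Moreover,

$$\sum_Sy_S=\frac{\mu(F)}{20},\qquad\sum_{S:e\in\delta(S)}y_S\le\mu_e\quad\text{for all }e\in E.$$

Say that a cluster *feeds* the cluster into which it merges if it still has fuel at the merger. Under this relation, the clusters created with positive fuel form a rooted forest. Its leaves are the components of $F$ that contain an edge.

For $S$ in this forest, let $U(S)$ be the union of the leaves below it. The fuel burnt by $S$ and its descendants is at most $\mu(F[U(S)])/20$. Let $\mathcal U$ consist of the sets $U(S)$. Let $T$ be the union of the $T_0$-paths in $G/F$ between leaves of the same rooted tree.

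(i) Connectivity is immediate. At a time between events, $T$ induces a forest on the current clusters. Suppose a cluster has degree one in it. Then it contains exactly one end $K$ of a path defining $T$. So it lies on the feeding chain from $K$ to a cluster that has not yet been formed, and it is therefore active.

Thus no inactive cluster has degree one, and the active clusters have average degree at most two. Integrating over time gives

$$\mu(T)=\sum_Sy_S\,|T\cap\delta(S)|\le2\sum_Sy_S=\frac{\mu(F)}{10}.$$

(ii) Call $S$ *closed* if $F^*\cap\delta(S)=\emptyset$. Let $S_1,\dots,S_p$ be the closed members of the rooted forest that have no closed proper ancestor, and put $U_i:=U(S_i)$.

The clusters that are not closed burn at most $\mu(F^*)$ in total. All other fuel is burnt by the $S_i$ and their descendants. Hence

$$\frac{\mu(F)}{20}\le\mu(F^*)+\frac1{20}\sum_i\mu(F[U_i]).$$

Each $S_i$ is a union of components of $F\cup F^*$. So the separation claim is clear when $S_i$ and $S_j$ are disjoint. Otherwise, say $S_j\subsetneq S_i$. If $U_i$ met $S_j$, then $S_j$ would lie on a feeding chain ending in $S_i$, contrary to the choice of $S_j$. Therefore $U_i\cap S_j=\emptyset$. Every component of $F\cup F^*$ that meets $U_j$ lies in $S_j$, and so it misses $U_i$. ∎

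We can now prove the case distinction on which the algorithm rests.

**Lemma 8.** *Let $\mu(F^*)\le k$ and $\nu(F^*)\ge\tau$. Suppose that $\mu(F)>420k$ and $\gamma:=\tau-\nu(F)>0$. Put $w:=20k/\gamma$, and take $T$, $\mathcal U$ and $F_U$ from Lemmas 6 and 7. Then either*

$$\nu(F\cup T\cup F^*)>\tau+\gamma,$$

*or some $U\in\mathcal U$ satisfies*

$$\mu(F_U)+w\big(\nu(F)-\nu(F_U)\big)_+\le\mu(F)-1.\tag{9}$$

**Proof.** Suppose $\nu(F\cup T\cup F^*)\le\tau+\gamma$. Take $U_1,\dots,U_p$ from Lemma 7(ii), and let $W_i$ and $\Delta_i$ be as in Lemma 6.

The sets $W_i$ are disjoint unions of components of $F^*$. By Lemma 7(i), each of them lies in one component of $F\cup T\cup F^*$. Hence (2) gives

$$\sum_i\Delta_i\le\nu(F\cup T\cup F^*)-\nu(F^*)\le\gamma.$$

In particular, $w\Delta_i\le20k$, so (7) holds for every $U_i$. Furthermore,

$$\sum_i\Big(\mu(F[U_i])-18\big(\mu(F^*[W_i])+w\Delta_i+|W_i|\big)\Big)>400k-18(k+20k+k)=4k.$$

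Since $p\le n\le k$, some term of this sum exceeds $1$. For that index, (7) gives (9). ∎

### 3.4 The algorithm

**Algorithm 1.** The input is an integer target $\tau$. Start with $F=\emptyset$. While $\gamma:=\tau-\nu(F)>0$, perform the first applicable step.

1. If $\mu(F)\le420k$, replace $F$ by $F\cup\mathrm{Add}(F,\gamma)$.
2. Otherwise, compute $T$, $\mathcal U$ and all $F_U$, with $w=20k/\gamma$. If some $U$ satisfies (9), replace $F$ by $F_U$.
3. Otherwise, replace $F$ by $F\cup T$. Keeping $\gamma$ fixed, repeatedly replace $F$ by $F\cup\mathrm{Add}(F,\gamma)$ until $\nu(F)\ge\tau$.

Return $F$. If any call to Add fails, report failure.

**Proposition 9.** *Algorithm 1 runs in polynomial time. Any set it returns satisfies $\nu(F)\ge\tau$ and $\mu(F)\le483k$. It does not fail if some $F^*$ has $\mu(F^*)\le k$ and $\nu(F^*)\ge\tau$.*

**Proof.** While the gap $\gamma$ is positive, it is an integer. So the potential

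$$\Pi:=\mu(F)+20k\ln\gamma$$

is nonnegative, and its initial value is polynomially bounded. If an iteration leaves a positive gap $\gamma'$, then

$$20k\ln(\gamma'/\gamma)\le\frac{20k}{\gamma}(\gamma'-\gamma).$$

By (4), Step 1 therefore changes $\Pi$ by at most $\mu(Q)-2\mu(Q)\le-1$. By (9), Step 2 changes it by at most $-1$. Hence these steps occur polynomially many times. They preserve the bound $\mu(F)\le425k$.

Step 3 occurs at most once. By (4), additions of total cost $10k$ raise $\nu$ by at least $\gamma$, which reaches $\tau$. So this step makes at most $10k$ calls to Add and adds at most $15k$ to the cost of $F\cup T$. The output costs at most

$$1.1\cdot425k+15k\le483k.$$

Now suppose that $F^*$ exists. In Step 1 we have $\nu(F\cup F^*)-\nu(F)\ge\gamma$, so Add succeeds. If Step 3 is reached, Lemma 8 gives $\nu(F\cup T\cup F^*)>\tau+\gamma$. Every $F'\supseteq F\cup T$ with $\nu(F')<\tau$ then satisfies $\nu(F'\cup F^*)-\nu(F')>\gamma$. Thus all calls in Step 3 succeed as well. ∎

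**Theorem 10.** *Let Assumption 1 hold, and let $\mu>0$ be rational.*

*(i) Given $\Lambda>0$, one can compute in polynomial time a set $F$ with*

$$\mu(F)\le490\Lambda,\qquad\nu(F)\ge\max\{\nu(F^*):\mu(F^*)\le\Lambda\}.$$

*(ii) One can compute in polynomial time a 500-cover of (D) that consists of stationary points.*

**Proof.** (i) By Lemma 2, it suffices to treat a grid instance. Let $F^*$ attain the maximum. We may take it to be a forest. Replace each weight by $\lceil100n\mu_e/\Lambda\rceil$. Then $F^*$ has weight at most $101n=k$.

Algorithm 1 succeeds at $\tau=\nu(\emptyset)$ and fails at $\tau=\nu(E)+1$. Bisection finds an integer $\tau$ at which it succeeds, while it fails at $\tau+1$. By Proposition 9, $\nu(F^*)<\tau+1$. The output at $\tau$ therefore has $\nu(F)\ge\nu(F^*)$. Its original weight is at most

$$483\cdot101n\cdot\frac{\Lambda}{100n}\le490\Lambda.$$

(ii) Apply (i) with $\Lambda=1.02^j\min_e\mu_e$, for $j=0,1,\dots$, up to the first value that is at least $\mu(E)$. Convert these sets, and the empty set, into vectors by Lemma 1.

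The vector $z^*=0$ is in the list. For any other $z^*$, some budget satisfies $\Psi_\mu(z^*)\le\Lambda\le1.02\,\Psi_\mu(z^*)$. The corresponding set $F$ and vector $z$ obey

$$\Xi(z)=-\nu(F)\le-\nu(\operatorname{supp}z^*)\le\Xi(z^*),\qquad\Psi_\mu(z)\le490\Lambda\le500\,\Psi_\mu(z^*).\qquad∎$$

### 3.5 Illustration

Selecting the best member of the cover for each purpose gives the following.

**Corollary 11.** *Under Assumption 1, one can compute in polynomial time a local minimizer $z$ of (D) such that*

$$\Xi(z)+\Psi_\mu(z)\le\Xi(z^*)+500\,\Psi_\mu(z^*)\qquad\text{for all }z^*.$$

*Minimizing $\Psi_\mu$ over any nonempty sublevel set of $\Xi$ has a polynomial-time 500-approximation. This includes problem (1) and partial point-to-point connection.*

**Remark 1.** The constant cannot be brought arbitrarily close to one unless P = NP. In (E1), let $\beta$ equal $1$ at each of $r$ terminals, $-r$ at a root, and $0$ elsewhere. With $\varepsilon=0$, problem (1) is Steiner Tree, which is APX-hard [7].

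The Heaviside dual of [23] adds the constraint $z\ge0$. The same data then give Directed Steiner Tree. That problem contains Set Cover, so no constant is possible for the Heaviside dual unless P = NP [9].

Separability can be traded for a factor that depends on the fidelity alone.

**Theorem 12.** *Let $\Theta(x)=\frac12\|Ax-a\|^2$ with $\kappa^{-1}I\preceq A^\top A\preceq I$ for a given integer $\kappa$. An $O(\kappa\log2\kappa)$-cover of (D) can be computed in time polynomial in $\kappa$ and the input size.*

**Proof.** Let $L_F:=\{D^\top z:\operatorname{supp}z\subseteq F\}$, with orthogonal projector $P_F$. Let $q_F$ minimize $\Theta^*$ on $L_F$, and put $\nu(F):=-\Theta^*(q_F)$. The Hessian of $\Theta^*$ lies between $I$ and $\kappa I$. Fix $\Lambda$ and $\tau$, and suppose that $\mu(F^*)\le\Lambda$ and $\nu(F^*)\ge\tau$.

The fidelity $\frac12\|x-y\|^2$ has value function $F\mapsto\frac12\|P_Fy\|^2$. So for any $F$ and $y$, Theorem 10(i) on $G/F$ gives a set $R$ with

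$$\mu(R)\le490\Lambda,\qquad\|P_{F\cup R}\,y\|\ge\|P_{F\cup F^*}\,y\|.\tag{10}$$

For $y=\nabla\Theta^*(q_F)$ and $F'\supseteq F$, the difference $\nu(F')-\nu(F)$ lies between $\|P_{F'}y\|^2/(2\kappa)$ and $\|P_{F'}y\|^2/2$. Adding the set $R$ from (10), which we call a *growth step*, therefore gains at least

$$\frac{\nu(F\cup F^*)-\nu(F)}{\kappa}.$$

One round starts from a set $F$ with gap $\gamma=\tau-\nu(F)>0$. Apply (10) to the empty set and $y=q_F$. This gives a set $R'$ with $\operatorname{dist}(q_F,L_{R'})\le\|q_F-q_{F^*}\|$. Put $\bar F:=F\cup R'\cup F^*$.

Perform $\kappa$ growth steps from $F\cup R'$, and stop if the target is reached. This happens whenever $\nu(\bar F)>\tau+\gamma$, because each step taken below the target then gains more than $\gamma/\kappa$.

Otherwise $\nu(\bar F)\le\tau+\gamma$, and strong convexity on $L_{\bar F}$ gives

$$\|q_F-q_{\bar F}\|\le2\sqrt\gamma,\qquad\|q_{F^*}-q_{\bar F}\|\le\sqrt{2\gamma}.$$

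Hence $\|P_{R'}q_F-q_{\bar F}\|^2\le(4+\sqrt2)^2\gamma\le30\gamma$. Smoothness on $L_{\bar F}$ yields

$$\nu(R')\ge\nu(\bar F)-15\kappa\gamma\ge\tau-15\kappa\gamma.$$

Now $j:=\lceil\kappa\ln(30\kappa)\rceil$ growth steps from $R'$ produce a set with gap at most $\gamma/2$. This set starts the next round. If the gap is not halved, report failure.

Starting from $F=\emptyset$, every set constructed costs at most $490(2+j+\kappa)\Lambda$. The values of $\nu$ are rationals of polynomial size, so polynomially many rounds reach $\tau$. Finally, bisect on $\tau$ to a precision below the spacing of these values, and vary $\Lambda$ as in Theorem 10(ii). ∎

## 4 Inapproximability of the Primal Problem

In Uniform Sparsest Cut, we are given a graph $H$ on $p$ vertices with nonnegative rational capacities $c$. We minimize

$$\varphi(S):=\frac{c(\delta_H(S))}{|S|\,(p-|S|)}$$

over nonempty proper vertex sets $S$. The preprint [18] proves that approximating this problem within any fixed constant is NP-hard. Such hardness was previously known under the Small-Set Expansion Hypothesis [19].

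Our reduction passes through a size-constrained cut problem of the type studied in [21]. It also uses the standard tensorization of edge expansion, as in [8].

**Theorem 13.** *Fix $C\ge1$. Suppose that a $C$-cover of (P) can be computed in polynomial time for $\Theta(x)=\frac12\|x-\beta\|^2$ with $\beta\in\{0,1\}^V$. Then Uniform Sparsest Cut has a polynomial-time approximation with ratio $8C\lceil\log_2(4C)\rceil$.*

**Proof.** Delete the edges of zero capacity. We may assume that $H$ remains connected, since otherwise the problem is trivial. Let $S^*$ be an optimal set with $|S^*|\le p/2$, and let $\varphi^*:=\varphi(S^*)$. Put

$$d:=\lceil\log_2(4C)\rceil,\qquad M:=p^d,\qquad s:=|S^*|^d.$$

By trying polynomially many powers of two, we may assume that we have a number $\omega$ with $dp\varphi^*\le\omega\le2dp\varphi^*$.

Take the Cartesian power $H^d$. Two $d$-tuples are joined by an edge of weight $c_e$ if they differ in exactly one coordinate, along an edge $e$ of $H$. Add a vertex $o$, joined to every tuple by an edge of weight $\omega$. These weights define $\lambda$. Set $\beta_o=0$, and set $\beta_v=1$ for all tuples $v$.

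For a vector $x$, let $S:=\{v:x_v\ne x_o\}$ and $u:=M-|S|$. Write $\operatorname{cut}(S)$ for the weight of the boundary of $S$ in $H^d$. Then

$$\Theta(x)\ge\frac{u}{2(u+1)},\qquad\Phi_\lambda(Dx)\ge\operatorname{cut}(S)+\omega|S|.\tag{11}$$

Both inequalities are equalities when $x$ equals $1$ on $S$ and $u/(u+1)$ elsewhere.

Let $x^*$ be this vector for the set $(S^*)^d$. We have

$$\operatorname{cut}\big((S^*)^d\big)=d\,s\,(p-|S^*|)\,\varphi^*\le\omega s,$$

so $\Phi_\lambda(Dx^*)\le2\omega s$. The cover contains a vector $x$ with $\Theta(x)\le\Theta(x^*)$ and $\Phi_\lambda(Dx)\le2C\omega s$. Since $u/(u+1)$ is strictly increasing, (11) shows that its set $S$ satisfies

$$s\le|S|\le2Cs\le M/2,\qquad\operatorname{cut}(S)\le2C\omega|S|.$$

A *line* of $H^d$ is a copy of $H$ obtained by fixing all coordinates but one. For a line $L$, put $S_L:=S\cap L$. Then $\operatorname{cut}(S)=\sum_Lc(\delta_H(S_L))$.

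By the Efron–Stein inequality, the variance of a function of independent coordinates is at most the sum of its expected one-coordinate variances. For the indicator of $S$ under the uniform distribution, this gives

$$\sum_L|S_L|\,(p-|S_L|)\ \ge\ \frac{p\,|S|\,(M-|S|)}{M}\ \ge\ \frac{p|S|}{2}.$$

Consequently, some line has $\emptyset\ne S_L\ne L$ and

$$\varphi(S_L)\le\frac{4C\omega}{p}\le8Cd\,\varphi^*.$$

We find such a cut by examining all lines for all members of the cover. Since $d$ is constant, this takes polynomial time. ∎

**Remark 2.** Every vector produced by Theorem 10 comes with a local minimizer of (P), by Lemma 1. Theorem 13 shows that the global guarantee does not transfer with it. Given [18], and unless P = NP, no polynomial-time method of choosing dual weights and processing the resulting covers can produce a constant-factor cover of (P).

## 5 Conclusion

For difference operators of graphs, stationary duality changes global approximability. The whole trade-off curve of the dual can be approximated within a constant factor in cardinality, with no loss in the convex objective. The same task for the primal is at least as hard as approximating Uniform Sparsest Cut within a constant. It remains open to determine the best constant for the dual and to identify other operators that admit a guarantee independent of conditioning.

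## References

[1] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, *Theoret. Comput. Sci.* 209 (1998).

[2] K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.* 22 (2021).

[3] M. Bateni, M. Hajiaghayi and D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, *J. ACM* 58 (2011).

[4] A. Bhathena, S. Fattahi, A. Gómez and S. Küçükyavuz, A parametric approach for solving convex quadratic optimization with indicators over trees, arXiv:2404.08178.

[5] Y. Boykov, O. Veksler and R. Zabih, Fast approximate energy minimization via graph cuts, *IEEE Trans. Pattern Anal. Mach. Intell.* 23 (2001).

[6] E. Chlamtáč, An $n^{0.3+\varepsilon}$-approximation for Steiner $k$-Forest, arXiv:2610.09932.

[7] M. Chlebík and J. Chlebíková, The Steiner tree problem on graphs: inapproximability results, *Theoret. Comput. Sci.* 406 (2008).

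[8] F. Chung and P. Tetali, Isoperimetric inequalities for Cartesian products of graphs, *Combin. Probab. Comput.* 7 (1998).

[9] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *STOC* 2014.

[10] Z. Fan and L. Guan, Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, *Ann. Statist.* 46 (2018).

[11] Z. Friggstad, M. R. Salavatipour and H. Sun, Approximation algorithms for the generalized point-to-point problem, *WADS* 2025.

[12] M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* 24 (1995).

[13] M. Hajiaghayi, R. Khandekar, G. Kortsarz and Z. Nutov, Combinatorial algorithms for capacitated network design, arXiv:1108.1176.

[14] C. Hegde, P. Indyk and L. Schmidt, Approximation algorithms for model-based compressive sensing, *IEEE Trans. Inform. Theory* 61 (2015).

[15] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen and D. Vanderpooten, One-exact approximate Pareto sets, *J. Global Optim.* 80 (2021).

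[16] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995).

[17] Z. Nutov and A. Vaknin, Approximation and parameterized algorithms for covering disjointness-compliable set families, arXiv:2512.20180.

[18] OpenAI, Constant-factor hardness of uniform sparsest cut, preprint, September 2026, github.com/openai/math.

[19] P. Raghavendra, D. Steurer and M. Tulsiani, Reductions between expansion problems, *CCC* 2012.

[20] S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.* 20 (2010).

[21] Z. Svitkina and É. Tardos, Min-max multiway cut, *APPROX* 2004.

[22] P. Zhang, N. Xiu and H. Qi, Composite optimization with indicator functions: stationary duality and a semismooth Newton method, arXiv:2506.08374.

[23] P. Zhang, N. Xiu and H. Qi, On the stationary duality of structural composite cardinality optimization, arXiv:2605.08684.

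[24] P. Zhang, N. Xiu and H. Qi, A proximal point semismooth Newton algorithm for structural composite cardinality optimization, arXiv:2607.02926.

[25] J. Zhao and M. Xiao, A local-to-global approximation framework for covering disjointness-compliable set families, arXiv:2611.29237.
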